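\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathcal{T}_d}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Law of Demand for the Bathtub Model:\\ When Dispersed Trip Lengths Make the Departure Time Equilibrium Unique and Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized bathtub model describes the rush hour of a city whose travelers differ in trip length and in scheduling preferences. With both kinds of heterogeneity, it has not been known when the departure time equilibrium is unique or how to compute it with a guarantee. We give a condition for both in terms of the shape of the trip length distribution. Travelers may have arbitrary continuous costs that strictly increase with the arrival time. The speed $V(c)$ is a positive, nonincreasing, Lipschitz function of the accumulation $c$. We call a demand $(\sigma,b)$-dispersed if, within each preference class, the trip length density falls no faster than $x^{-2\sigma}$, apart from an excess of size $b$. Such a demand obeys a law of demand: after an explicit change of variables, the aggregate best response is a monotone operator of the speed profile. Let $\chi=\sup_c(\sigma c+b)|V'(c)|/V(c)$. If $\chi<1$, the equilibrium speeds and costs are unique. Moreover, a method of successive averages that only counts planned trips converges to these speeds from every initial state, with squared error $O(1/j)$ after $j$ suitably sized steps. Read as a day-to-day process, it also drives the realized traffic to equilibrium, provided that there is no hypercongestion. The threshold is sharp over this class of costs: for every continuously differentiable $V$ and all $\sigma\ge1$ and $b>0$ with $\chi>1$, some $(\sigma,b)$-dispersed demand has two equilibria with different speeds and costs.
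\end{abstract}

\section{Introduction}

Departure time choice models are used to forecast how the rush hour responds to a change in demand or policy. Such a forecast presupposes that the departure time user equilibrium (DTUE) is unique and that it can be found. For the single bottleneck of \citet{vickrey69}, both points are well understood, even with heterogeneous users \citep{daganzo,lindsey,akamatsu}. Much less is known for models of a whole urban area, in which trips of different lengths overlap in time and slow each other down.

\subsection{MFD/Bathtub models}

In a bathtub model, also called a trip-based macroscopic fundamental diagram (MFD) model, all vehicles move at a common speed. That speed depends on the accumulation, which is the number of vehicles on the road \citep{vickrey20,arnott}. The generalized bathtub model of \citet{jin20} allows any distribution of trip lengths. The production $cV(c)$ may decrease at a high accumulation $c$, a regime known as hypercongestion.

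The equilibrium has mostly been analyzed for special populations. \citet{arnottbuli} compute it for identical commuters. \citet{fosgerau} treats heterogeneous trip lengths when shorter trips are nested inside longer ones. \citet{lg18} derive partial sorting properties and observe an attracting state in simulations. \citet{ameli22} formulate the problem as a mean field game with a general joint distribution of trip lengths and desired arrival times. They prove that $\varepsilon$-equilibria exist and compute approximations with a heuristic. They leave uniqueness, stability and the design of algorithms to future research. The social optimum of the same model is studied by \citet{ameli24}.

\subsection{Uniqueness and stability in the departure time choice problem}

The usual route to uniqueness and convergence is to show that travel costs are a monotone function of the departure distribution. This route is closed for the morning commute. \citet{lg21} show that, already at a bottleneck, monotonicity holds only if the marginal utility of time at the destination is nonincreasing. Natural day-to-day dynamics at a bottleneck are unstable for identical users \citep{iryo}, and \citet{bargera} prove instability for a broad class of dynamics with heterogeneous users. Convergent processes have been designed for the bottleneck with identical users \citep{jin21,satsukawa}. We know of no uniqueness theorem, and of no provably convergent method, for a bathtub in which both preferences and trip lengths are generally distributed.

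\subsection{Mean field games and the law of demand}

In mean field games, uniqueness is commonly derived from the monotonicity condition of \citet{lasry}, which again concerns costs. We look instead at the opposite map, from a speed profile to the traffic that it attracts. \citet{ameli22} assume that trip lengths have a density, and use this as a regularity condition. We show that the shape of this density controls the monotonicity of that map.

The idea comes from consumer theory. \citet{hildenbrand} proved that market demand is monotone in prices when the income density is decreasing, although individual demands need not be. \citet{quah} admits more densities in exchange for restrictions on preferences. In our setting speeds play the role of prices and trip length plays the role of income, but the sign is reversed. The favorable densities would be the increasing ones, and no finite population has a density that increases everywhere. The adverse effect must therefore be measured and offset against the supply side. We do this by a change of variables, and the resulting constant is optimal.

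Our costs are only required to be continuous and strictly increasing in the arrival time. The speed function $V$ is positive, nonincreasing and Lipschitz. The dispersion of trip lengths within preference classes is described by two numbers $(\sigma,b)$, and $\chi=\sup_c(\sigma c+b)|V'(c)|/V(c)$. We prove four results.
\begin{enumerate}
\item The weighted accumulation $(c+b/\sigma)v^\sigma$ generated by best responses is a monotone function of the transformed speed $\int v^{-\sigma}dv$ (Theorem~\ref{th:law}).
\item If $\chi<1$, the equilibrium speeds and costs are unique (Theorem~\ref{th:unique}).
\item If $\chi>1$, with $\sigma\ge1$, $b>0$ and $V$ continuously differentiable, then uniqueness fails for some population with that dispersion and suitably chosen costs (Theorem~\ref{th:sharp}).
\item If $\chi<1$, a method of successive averages converges globally to the equilibrium speeds, at an explicit rate and without traffic simulation. In the absence of hypercongestion, the traffic realized along the way converges too (Theorem~\ref{th:conv}).
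\end{enumerate}
No sorting property is assumed, and no bound is placed on how strongly travelers react to a change in speeds.

Section~\ref{s:model} defines the problem, and Section~\ref{s:law} presents the law of demand. Section~\ref{s:eq} treats uniqueness, sharpness and equilibrium calculation. Section~\ref{s:ex} evaluates the threshold for common specifications, and Section~\ref{s:con} concludes. Proofs are in the appendices.

\section{Problem Definition}\label{s:model}

\begin{table}[ht]
\centering
\caption{List of notations}\label{tab}
\begin{tabular}{ll}\hline
$\Td$ & Set of feasible departure times.\\
$\theta$, $x$ & Preference class and trip length of a traveler.\\
$m$, $f_\theta$ & Demand profile, and trip length density of class $\theta$.\\
$N$, $M$ & Total mass of travelers and total distance that they travel.\\
$J_\theta(t,t')$ & Cost of departing at $t$ and arriving at $t'$.\\
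$V$, $\Vc$ & Speed function, and set of speed profiles.\\
$\tau_v(t,x)$, $I_v(t,x)$ & Arrival time and time interval of a trip under the profile $v$.\\
$u_v(\theta,x)$ & Minimum cost under the profile $v$.\\
$c[E,v]$ & Accumulation generated by the in-flow measure $E$ under $v$.\\
$\sigma$, $b$, $\chi$ & Dispersion parameters and threshold index.\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the notation. A traveler has a class $\theta$ in a Polish space $\Theta$ and a trip length $x>0$. The demand profile is
\[
m(d\theta,dx)=\pi(d\theta)f_\theta(x)\,dx,
\]
where $\pi$ is a finite Borel measure and $f\ge0$ is Borel. The mass $N=\int dm>0$ and the total distance $M=\int x\,dm$ are finite. Each traveler picks a departure time in a nonempty compact set $\Td\subset\R$. The next two assumptions are in force throughout.

\begin{assumption}\label{a:cost}
The cost $J_\theta(t,t')$ of departing at $t\in\Td$ and arriving at $t'\ge t$ is continuous in $(\theta,t,t')$ and strictly increasing in $t'$.
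\end{assumption}

\begin{assumption}\label{a:speed}
The speed function $V$ is nonincreasing and Lipschitz on $[0,N]$, and $V_{\min}:=V(N)>0$. We write $V_{\max}=V(0)$ and $\Gamma=V_{\max}/V_{\min}$.
\end{assumption}

Assumption~\ref{a:cost} covers the $\alpha$-$\beta$-$\gamma$ cost
\begin{equation}\label{e:abg}
J_\theta(t,t')=\alpha(t'-t)+\beta(t_a-t')_++\gamma(t'-t_a)_+,\qquad \alpha>\beta>0,\quad \gamma>0,
\end{equation}
with any distribution of $\theta=(\alpha,\beta,\gamma,t_a)$. It also covers nonlinear scheduling preferences and continuous tolls on the departure time. The model of \citet{ameli22} has $\theta=t_a$ and $N=1$.

Let $\Vc$ be the set of measurable speed profiles $v:\R\to[V_{\min},V_{\max}]$, identified when they agree almost everywhere. With the characteristic travel distance $z(t)=\int_0^tv$, a trip of length $x$ that starts at $t$ ends at $\tau_v(t,x)=z^{-1}(z(t)+x)$. It occupies the interval $I_v(t,x)=[t,\tau_v(t,x))$. The minimum cost is
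\[
u_v(\theta,x)=\min_{t\in\Td}J_\theta\big(t,\tau_v(t,x)\big).
\]
We call $I_v(t,x)$ an \emph{optimal trip} of $(\theta,x)$ under $v$ if $t$ attains this minimum.

An \emph{in-flow measure} is a measure $E$ on $\Theta\times(0,\infty)\times\Td$ whose marginal in $(\theta,x)$ is $m$. Mass departures are allowed. If its travelers move at speed $v$, the accumulation at time $s$ is
\[
c[E,v](s)=E\{(\theta,x,t):s\in I_v(t,x)\}.
\]
It satisfies $0\le c[E,v]\le N$ and $\|c[E,v]\|_1\le M/V_{\min}$. Norms, and integrals of functions of time without a stated domain, are over $\R$.

\begin{definition}
An in-flow measure $E$ is a \emph{best response} to $v$ if $E$-almost every traveler makes an optimal trip under $v$. A profile $v$ is a \emph{loading} of $E$ if $v=V(c[E,v])$. A \emph{DTUE} is a pair $(E,v)$ with both properties.
\end{definition}

The loading equation is the generalized bathtub dynamics. A DTUE is thus a mean field equilibrium in the sense of \citet{ameli22} with $\varepsilon=0$, without their bound on the in-flow density. Since speeds are bounded away from zero, existence follows from a standard argument for distributional equilibria \citep{mascolell}.

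\begin{proposition}\label{p:exist}
Every in-flow measure has a loading, and a DTUE exists.
\end{proposition}
The proof is in Appendix~\ref{ap:exist}.

\section{A Law of Demand for the Mean Field}\label{s:law}

This section concerns the demand side alone. The speed function enters only through the bounds $V_{\min}$ and $V_{\max}$.

\subsection{Dispersion of the trip lengths}

A \emph{system of windows} is a Borel family of closed intervals $W_\theta(x)\subset\R$ with two properties. First, $W_\theta(x)$ contains every optimal trip of $(\theta,x)$ under every $v\in\Vc$. Second, $W_\theta(x)=\bigcap_{y>x}W_\theta(y)$. The choice $W_\theta(x)=\R$ is always allowed and suffices on a first reading.

\begin{definition}\label{d:disp}
Let $\sigma>0$ and $b\ge0$. The demand is \emph{$(\sigma,b)$-dispersed} if there are a finite \emph{excess measure} $D=\pi(d\theta)D_\theta(dx)$ and a system of windows such that
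\begin{align}
&x^{2\sigma}f_\theta(x)\le y^{2\sigma}f_\theta(y)+2\int_{[x,y]}\xi^{2\sigma-1}D_\theta(d\xi)&&\text{for all $\theta$ and $0<x<y$},\label{e:disp}\\
&D\{(\theta,x):t\in W_\theta(x)\}\le b&&\text{for all }t\in\R.\label{e:window}
\end{align}
\end{definition}

When $D=0$, condition \eqref{e:disp} says that $f_\theta$ falls no faster than $x^{-2\sigma}$. The excess measure records any faster decline. For a piecewise smooth density one can take
\[
D_\theta(dx)=\Big(-\tfrac12xf_\theta'(x)-\sigma f_\theta(x)\Big)_+dx,
\]
plus an atom of mass $x\Delta/2$ at each point $x$ where $f_\theta$ jumps down by $\Delta$. Upward jumps cost nothing. Condition \eqref{e:window} always holds with $b$ equal to the total mass of $D$. Hence every demand with right-continuous densities and $\iint x\,|df_\theta(x)|\,\pi(d\theta)<\infty$ is $(\sigma,b)$-dispersed, for each $\sigma$, with some finite $b$. Raising $\sigma$ allows a smaller $b$.

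\subsection{Monotonicity of the aggregate best response}

One expects travelers to move toward the times at which the speed has risen, so that $\int(c_w-c_v)(w-v)\ge0$ for the accumulations attracted by two profiles $v$ and $w$. This is false in general, because faster trips also end sooner. The next proposition bounds the failure.

\begin{proposition}\label{p:local}
Suppose that the demand is $(\sigma,b)$-dispersed. Let $v,w\in\Vc$ satisfy $w-v\in L^2$ and $1/R\le w/v\le R$. Let $B_v,B_w$ be any best responses to $v,w$, and put $c_v=c[B_v,v]$ and $c_w=c[B_w,w]$. Then
\[
\int(c_w-c_v)(w-v)\ \ge\ -R^{2\sigma+1}\int\left[(\sigma c_w+b_R)\frac{(w-v)_+^2}{w}+(\sigma c_v+b_R)\frac{(v-w)_+^2}{v}\right],
\]
where $b_R(t)=D\{(\theta,x):t\in W_\theta(Rx)\}$.
\end{proposition}

The proof, in Appendix~\ref{ap:local}, is a revealed preference argument. A traveler under $v$ is compared with the member of the same class who bears the same cost under $w$, and who in general has another trip length. The cost functions then drop out, and only the variation of $f_\theta$ between the two lengths remains.

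The error in Proposition~\ref{p:local} is quadratic in $w-v$. We join $v$ to $w$ by a path $v_s$ that solves $\partial_s^2v_s=\sigma(\partial_sv_s)^2/v_s$ at each time of day. The curvature of this path cancels the error exactly. The path is a straight line in the variable $q(v)$, where we define
\[
q(v)=\int_1^v\xi^{-\sigma}d\xi,\qquad \Lambda(c,v)=\Big(c+\frac b\sigma\Big)v^\sigma .
\]

\begin{theorem}[Law of demand]\label{th:law}
Suppose that the demand is $(\sigma,b)$-dispersed. Let $v,w\in\Vc$ satisfy $w-v\in L^2$, and let $c_v,c_w$ be the accumulations of any best responses to them. Then
\begin{equation}\label{e:law}
\int\big[\Lambda(c_w,w)-\Lambda(c_v,v)\big]\big[q(w)-q(v)\big]\,dt\ \ge\ 0 .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{ap:law}. For $\sigma=1$, the theorem says that the production $cv$, increased by $bv$, is a monotone function of the logarithm of the speed.

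\section{Uniqueness and Calculation of the Equilibrium}\label{s:eq}

On the supply side $v=V(c)$, and the weighted accumulation becomes $\Psi(c)=\Lambda(c,V(c))$. Define
\begin{equation}\label{e:chi}
\chi=\esssup_{0\le c\le N}\ \frac{(\sigma c+b)\,|V'(c)|}{V(c)}.
\end{equation}
Differentiation gives
\begin{equation}\label{e:psi}
\Psi'\ge(1-\chi)V^\sigma\quad\text{almost everywhere.}
\end{equation}
So when $\chi<1$, supply and demand slope in opposite directions in the variables $(q,\Lambda)$. For $\sigma=1$ and $b\to0$, this condition reduces to the absence of hypercongestion.

\subsection{Uniqueness of the equilibrium}

\begin{theorem}\label{th:unique}
Suppose that the demand is $(\sigma,b)$-dispersed and that $\chi<1$.
\begin{enumerate}
\item[(i)] All DTUEs have the same speed profile $v^*$, and hence the same costs $u_{v^*}$.
\item[(ii)] Suppose also that $J_\theta(t,t'')-J_\theta(t,t')\ge\alpha_0(t''-t')$ whenever $t''\ge t'$, for a constant $\alpha_0>0$. Then there is a constant $C$ such that every in-flow measure $E$ with loading $v$ satisfies
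\[
\|v-v^*\|_2^2\le C\int\big[J_\theta(t,\tau_v(t,x))-u_v(\theta,x)\big]\,dE .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:unique}. The in-flow measure itself need not be unique, since indifferent travelers may exchange places. Part (ii) applies to \eqref{e:abg} with common coefficients and $\alpha_0=\alpha-\beta$. Below the threshold, every $\varepsilon$-equilibrium of \citet{ameli22} therefore has speeds within $O(\sqrt\varepsilon)$ of $v^*$, and a small cost gap certifies the output of any heuristic.

A realistic speed function violates $\chi<1$ near the jam accumulation, where it may even vanish. The results then apply below a cap.

\begin{corollary}\label{c:cap}
Let $\bar c\le N$, and let $V$ be positive, nonincreasing and Lipschitz on $[0,\bar c]$ and arbitrary beyond. Suppose that the hypotheses of Theorem~\ref{th:unique}(i) hold for $\bar V(c)=V(\min\{c,\bar c\})$, for which the supremum in \eqref{e:chi} runs over $[0,\bar c]$ only. Then all DTUEs for $V$ whose accumulation never exceeds $\bar c$ have the same speed profile, namely the equilibrium profile for $\bar V$.
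\end{corollary}
Indeed, every such DTUE is also a DTUE for $\bar V$. The corollary does not exclude further equilibria with a higher peak.

\subsection{Sharpness of the threshold}

\begin{theorem}\label{th:sharp}
Let $V:[0,\infty)\to(0,\infty)$ be nonincreasing and continuously differentiable, and let $\sigma\ge1$ and $b>0$. Suppose that $(\sigma c+b)|V'(c)|>V(c)$ for some $c\in[0,\bar c)$. Then there are an interval $\Td$, costs satisfying Assumption~\ref{a:cost}, and a $(\sigma,b)$-dispersed demand with bounded trip lengths that has two DTUEs with different speed profiles and different costs. In both, the accumulation stays below $\bar c$.
\end{theorem}
The proof is in Appendix~\ref{ap:sharp}. It uses an analogue of a Giffen good. When one period becomes faster, some travelers can fit their trips into preferred intervals that lie partly outside that period. They move there, and the period loses exactly the traffic that sustains its higher speed. The costs in the construction are not of the form \eqref{e:abg}. Thus the constant $1$ is optimal among conditions that leave preferences unrestricted, while particular families of preferences may allow more.

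\subsection{Equilibrium calculation and day-to-day adjustment}

Consider an information service through which each traveler holds a \emph{booking}, consisting of a departure time and the arrival time quoted for it. The service counts the bookings that cover each time of day, and publishes the speed that corresponds to this count. On day $j$, a random fraction $\lambda_j\in(0,1]$ of the travelers rebook optimally against the published speeds. The others keep their bookings.

Formally, start from any in-flow measure $E_0$ and any $v_{-1}\in\Vc$, and put $k_0=c[E_0,v_{-1}]$. For $j\ge0$, let
\begin{equation}\label{e:proc}
\begin{cases}
v_j=V(k_j),\qquad B_j\text{ is any best response to }v_j,\\
k_{j+1}=(1-\lambda_j)k_j+\lambda_j\,c[B_j,v_j],\\
E_{j+1}=(1-\lambda_j)E_j+\lambda_jB_j .
\end{cases}
\end{equation}
With $\lambda_j=1/(j+1)$, this is the method of successive averages, or fictitious play \citep{cardaliaguet}, applied to the booked accumulation. The service needs no knowledge of the preferences and levies no toll. It never solves the traffic dynamics.

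\begin{theorem}\label{th:conv}
Suppose that the demand is $(\sigma,b)$-dispersed and that $\chi<1$. Let $\lambda_j\to0$ and $\sum_j\lambda_j=\infty$.
\begin{enumerate}
\item[(i)] From every initial state, $\|v_j-v^*\|_2\to0$.
\item[(ii)] If $\lambda_j=2/(2+(1-\chi)j)$, then for all $j\ge1$
\[
\|v_j-v^*\|_2^2\ \le\ \frac{8\,\Lip(V)^2\,\Gamma^\sigma(1+\sigma\Gamma^{\sigma+1})\,NM}{V_{\min}\,(1-\chi)^2\,j}.
\]
The same bound holds in expectation if $c[B_j,v_j]$ is replaced by $N\mathbf 1_{I_j}$, where $I_j$ is the earliest optimal trip under $v_j$ of one traveler drawn from $m/N$ independently of the past.
\item[(iii)] Suppose also that there is no hypercongestion, in the sense that $\esssup_{[0,N]}c|V'(c)|/V(c)<1$. This is automatic if $\sigma\ge1$. Let $\hat v_j$ be a loading of $E_j$ in \eqref{e:proc}, that is, the speeds realized on day $j$. Then $\|\hat v_j-v^*\|_2\to0$. Moreover, for every $\varepsilon>0$, the mass of travelers whose realized cost differs from their equilibrium cost by more than $\varepsilon$ tends to zero.
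\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:conv}. By (ii), a root mean square error $\varepsilon$ requires $O(\varepsilon^{-2})$ optimizations for single travelers, whatever the number of classes. In the setting of Corollary~\ref{c:cap}, running \eqref{e:proc} with $\bar V$ finds the speeds of the equilibrium below the cap whenever there is one.

In \eqref{e:proc}, travelers respond to the booked accumulation and not to the accumulation observed on the previous day. The two differ by the vehicles that are overdue or ahead of their quoted arrival time. Theorem~\ref{th:conv} makes no claim about processes that ignore this difference.

\section{Examples}\label{s:ex}

\subsection{Power law tails}
Let $f_\theta(x)$ be proportional to $(1+x/x_\theta)^{-\kappa}$, with $\kappa>2$ and a scale $x_\theta$ that may depend on the class. The demand is $(\kappa/2,0)$-dispersed. If $\eta$ is the largest value of the elasticity $c|V'(c)|/V(c)$, the condition $\chi<1$ reads
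\[
\kappa\eta<2 .
\]
It places no further restriction on the size of the population or on its preferences.

\subsection{Exponential trip lengths}
Let the trip lengths be exponential in each class, as in Vickrey's original bathtub, with a mean that may depend on the class. The excess measure has mass $b=Ne^{-2\sigma}/2$. Suppose that $|V'|/V$ is nondecreasing on $[0,\bar c]$, where $\bar c<N$. With $2\sigma=\log(N/\bar c)$, the condition of Corollary~\ref{c:cap} becomes
\[
\frac{\bar c\,|V'(\bar c)|}{V(\bar c)}<\frac{2}{1+\log(N/\bar c)}.
\]
The population size enters only through a logarithm. For the Greenshields relation $V(c)=V_{\max}(1-c/c_{\rm jam})$, take $\bar c=c_{\rm jam}/3$, at which the production is $8/9$ of capacity. The condition then holds for $N<e^3\bar c\approx6.7\,c_{\rm jam}$, with any preferences. When $N<e\bar c$, it admits elasticities above one, and so it also covers some hypercongested states.

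\subsection{Long peak periods}
Windows remove the dependence on $N$. Take the cost \eqref{e:abg} with common coefficients, and let $\Td$ be an interval that contains all desired arrival times. Put $\Delta=1/V_{\min}-1/V_{\max}$. If a traveler can arrive on time, the minimum cost is at most $\alpha x/V_{\min}$. Otherwise all feasible trips are late, and the earliest one costs at most $(\alpha+\gamma)x/V_{\min}$. Hence we may take
\[
W_{t_a}(x)=\Big[t_a-x\Big(\frac1{V_{\min}}+\frac{\alpha\Delta}\beta\Big),\ t_a+x\Big(\frac1{V_{\min}}+\frac{\alpha\Delta}\gamma\Big)\Big].
\]
Write $\omega x$ for the length of this window. Suppose that at most $\bar g$ travelers per unit of time wish to arrive, and that their trip lengths are exponential with mean $\bar x$, independently of $t_a$. Then \eqref{e:window} holds with
\[
b=\bar g\,\omega\,\bar x\int_0^\infty\xi\Big(\frac\xi2-\sigma\Big)_+e^{-\xi}d\xi=\bar g\,\omega\,\bar x\,(1+\sigma)e^{-2\sigma},
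\]
however long the peak lasts.

\section{Conclusion}\label{s:con}

When trip lengths are dispersed within each preference class, the departure time game in the bathtub has a monotone structure, whatever the scheduling preferences. Below the threshold $\chi=1$, this structure yields unique equilibrium speeds and costs, an error bound for approximate equilibria, and a globally convergent adjustment process. Above the threshold, for $\sigma\ge1$ and $b>0$, uniqueness can fail.

Three questions remain open. The first is the best threshold for $\alpha$-$\beta$-$\gamma$ preferences alone. The second is sharpness for $\sigma<1$, together with the boundary case $\chi=1$. The third is whether dispersion also stabilizes processes in which travelers respond only to the speeds that they have experienced.

\begin{thebibliography}{99}\small
\bibitem[Afriat(1967)]{afriat} Afriat SN (1967) The construction of utility functions from expenditure data. \emph{Internat. Econom. Rev.} 8:67--77.
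\bibitem[Akamatsu et~al.(2021)]{akamatsu} Akamatsu T, Wada K, Iryo T, Hayashi S (2021) A new look at departure time choice equilibrium models with heterogeneous users. \emph{Transportation Res. Part B} 148:152--182.
\bibitem[Ameli et~al.(2022)]{ameli22} Ameli M, Shirani Faradonbeh MS, Lebacque JP, Abouee-Mehrizi H, Leclercq L (2022) Departure time choice models in urban transportation systems based on mean field games. \emph{Transportation Sci.} 56:1483--1504. arXiv:2101.02238.
\bibitem[Ameli et~al.(2024)]{ameli24} Ameli M, Lebacque JP, Alisoltani N, Leclercq L (2024) Collective departure time allocation in large-scale urban networks: A flexible modeling framework with trip length and desired arrival time distributions. arXiv:2402.04963.
\bibitem[Arnott(2013)]{arnott} Arnott R (2013) A bathtub model of downtown traffic congestion. \emph{J. Urban Econom.} 76:110--121.
\bibitem[Arnott and Buli(2018)]{arnottbuli} Arnott R, Buli J (2018) Solving for equilibrium in the basic bathtub model. \emph{Transportation Res. Part B} 109:150--175.
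\bibitem[Bar-Gera et~al.(2026)]{bargera} Bar-Gera H, Boyles SD, Ravner L (2026) Departure time choice with parametric heterogeneity: Equilibrium and instability. arXiv:2604.13831.
\bibitem[Cardaliaguet and Hadikhanloo(2017)]{cardaliaguet} Cardaliaguet P, Hadikhanloo S (2017) Learning in mean field games: The fictitious play. \emph{ESAIM Control Optim. Calc. Var.} 23:569--591.
\bibitem[Daganzo(1985)]{daganzo} Daganzo CF (1985) The uniqueness of a time-dependent equilibrium distribution of arrivals at a single bottleneck. \emph{Transportation Sci.} 19:29--37.
\bibitem[Fosgerau(2015)]{fosgerau} Fosgerau M (2015) Congestion in the bathtub. \emph{Econom. Transportation} 4:241--255.
\bibitem[Glicksberg(1952)]{glicksberg} Glicksberg IL (1952) A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3:170--174.
\bibitem[Hildenbrand(1983)]{hildenbrand} Hildenbrand W (1983) On the ``law of demand''. \emph{Econometrica} 51:997--1020.
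\bibitem[Iryo(2019)]{iryo} Iryo T (2019) Instability of departure time choice problem: A case with replicator dynamics. \emph{Transportation Res. Part B} 126:353--364.
\bibitem[Jin(2020)]{jin20} Jin WL (2020) Generalized bathtub model of network trip flows. \emph{Transportation Res. Part B} 136:138--157.
\bibitem[Jin(2021)]{jin21} Jin WL (2021) Stable local dynamics for day-to-day departure time choice. \emph{Transportation Res. Part B} 149:463--479.
\bibitem[Lamotte and Geroliminis(2018)]{lg18} Lamotte R, Geroliminis N (2018) The morning commute in urban areas with heterogeneous trip lengths. \emph{Transportation Res. Part B} 117:794--810.
\bibitem[Lamotte and Geroliminis(2021)]{lg21} Lamotte R, Geroliminis N (2021) Monotonicity in the trip scheduling problem. \emph{Transportation Res. Part B} 146:14--25.
\bibitem[Lasry and Lions(2007)]{lasry} Lasry JM, Lions PL (2007) Mean field games. \emph{Japanese J. Math.} 2:229--260.
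\bibitem[Lindsey(2004)]{lindsey} Lindsey R (2004) Existence, uniqueness, and trip cost function properties of user equilibrium in the bottleneck model with multiple user classes. \emph{Transportation Sci.} 38:293--314.
\bibitem[Mas-Colell(1984)]{mascolell} Mas-Colell A (1984) On a theorem of Schmeidler. \emph{J. Math. Econom.} 13:201--206.
\bibitem[Nemirovski et~al.(2009)]{nemirovski} Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19:1574--1609.
\bibitem[Quah(2000)]{quah} Quah JKH (2000) The monotonicity of individual and market demand. \emph{Econometrica} 68:911--930.
\bibitem[Satsukawa et~al.(2024)]{satsukawa} Satsukawa K, Wada K, Iryo T (2024) Stability analysis of a departure time choice problem with atomic vehicle models. arXiv:2401.07455.
\bibitem[Vickrey(1969)]{vickrey69} Vickrey WS (1969) Congestion theory and transport investment. \emph{Amer. Econom. Rev.} 59:251--260.
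\bibitem[Vickrey(2020)]{vickrey20} Vickrey WS (2020) Congestion in midtown Manhattan in relation to marginal cost pricing. \emph{Econom. Transportation} 21:100152.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{p:exist}}\label{ap:exist}

We use the theorem of \citet{glicksberg}: on a nonempty compact convex subset of a Hausdorff locally convex space, a self-correspondence with closed graph and nonempty convex values has a fixed point.

Give $\Vc$ the weak$^*$ topology of $L^\infty(\R)$, and give the set $\mathcal E$ of in-flow measures the topology of weak convergence. The set $\mathcal E$ is tight, because the marginal $m$ is fixed and $\Td$ is compact. Both sets are convex, compact and metrizable.

Let $(E_n,v_n)\to(E,v)$. The primitives of $v_n$ converge locally uniformly and have slopes of at least $V_{\min}$, so $\tau_{v_n}\to\tau_v$ locally uniformly. The distributions of departure times and of arrival times therefore converge weakly. The accumulation is the difference of their distribution functions, so $c[E_n,v_n]\to c[E,v]$ outside a countable set. Thus $(E,v)\mapsto V(c[E,v])$ is continuous into $\Vc$. For a fixed $E$, a fixed point of this map is a loading.

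The measure $E$ is a best response to $v$ exactly when
\[
\int\min\big\{1,\ J_\theta(t,\tau_v(t,x))-u_v(\theta,x)\big\}\,dE=0 .
\]
By tightness and uniform convergence on compact sets, this integral is continuous in $(E,v)$. The best response correspondence $\mathrm{BR}$ therefore has a closed graph and convex values. Its values are nonempty, since the earliest optimal departure time is a Borel function of $(\theta,x)$. A fixed point of $(E,v)\mapsto\mathrm{BR}(v)\times\{V(c[E,v])\}$ is a DTUE. \qed

\section{Proof of Proposition~\ref{p:local}}\label{ap:local}

We work within one class, omit $\theta$, and integrate against $\pi$ when we aggregate. For $\pi$-almost every class, $\int xf(x)\,dx<\infty$.

\emph{Step 1: equivalent trip lengths.} By Assumption~\ref{a:cost}, $u_v$ and $u_w$ are continuous and strictly increasing on $[0,\infty)$, and they agree at $0$. Also $u_w(x/R)\le u_v(x)\le u_w(Rx)$. Hence $\phi=u_w^{-1}\circ u_v$ is an increasing homeomorphism of $[0,\infty)$ with $x/R\le\phi(x)\le Rx$.

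Let $I$ be an optimal trip of length $x$ under $v$. Under $w$, the same interval is a feasible trip of length $\int_Iw$, and its cost is still $u_v(x)$. Therefore $u_w(\int_Iw)\le u_v(x)$. The same argument applies to any optimal trip $I'$ of length $y$ under $w$. We obtain
\begin{equation}\label{e:rp}
\int_Iw\le\phi(x),\qquad\int_{I'}v\le\phi^{-1}(y).
\end{equation}

\emph{Step 2: aggregation.} Define
\[
\Omega_1=\{(x,y):\phi^{-1}(y)<x<y\},\qquad\Omega_2=\{(x,y):\phi(y)<x<y\}.
\]
Computing the lengths of the sections of these sets gives
\begin{align*}
\int(x-\phi(x))f(x)\,dx&=\iint_{\Omega_2}f(y)\,dx\,dy-\iint_{\Omega_1}f(x)\,dx\,dy,\\
\int(y-\phi^{-1}(y))f(y)\,dy&=\iint_{\Omega_1}f(y)\,dx\,dy-\iint_{\Omega_2}f(x)\,dx\,dy.
\end{align*}
Each double integral is at most $(R-1)\int xf$. By Fubini's theorem, $\int c_v(v-w)=\int(x-\int_Iw)\,dB_v$, and likewise with $v$ and $w$ exchanged. So \eqref{e:rp} yields
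\begin{equation}\label{e:agg}
\int(c_w-c_v)(w-v)\ \ge\ -\int\pi(d\theta)\sum_{i=1}^2\iint_{\Omega_i}\big(f(x)-f(y)\big)\,dx\,dy .
\end{equation}

\emph{Step 3: the integral over $\Omega_1$.} Put $e=(w-v)_+^2/w$ and let $(x,y)\in\Omega_1$. Then $y\le Rx$. For every optimal trip $I'$ of length $y$ under $w$, inequality \eqref{e:rp} and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:cs}
0<y-x<y-\phi^{-1}(y)\le\int_{I'}(w-v)\le\Big(y\int_{I'}e\Big)^{1/2}.
\end{equation}
The mean value theorem gives $(y/x)^{2\sigma}-1\le2\sigma R^{2\sigma+1}(y-x)/y$. Dividing \eqref{e:disp} by $x^{2\sigma}$, we get
\begin{equation}\label{e:two}
f(x)-f(y)\le2\sigma R^{2\sigma+1}\,\frac{y-x}{y}f(y)+2R^{2\sigma}\int_{[x,y]}\frac{D_\theta(d\xi)}{\xi}.
\end{equation}

Fix $y$ and integrate the first term of \eqref{e:two} in $x$. By \eqref{e:cs}, the result is at most $\sigma R^{2\sigma+1}f(y)\int_{I'}e$. This holds for every optimal $I'$, so we may average over the trips used by $B_w$. Integration in $y$ and $\theta$ then gives at most $\sigma R^{2\sigma+1}\int c_we$.

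For the second term, fix $\xi$ and consider the pairs $(x,y)\in\Omega_1$ with $x\le\xi\le y$. They satisfy $y\le R\xi$, so $I'\subset W_\theta(R\xi)$. By \eqref{e:cs}, they lie in a right isosceles triangle with vertex $(\xi,\xi)$ and area $\frac12R\xi\int_{W_\theta(R\xi)}e$. The second term therefore contributes at most
\[
R^{2\sigma+1}\int D(d\theta,d\xi)\int_{W_\theta(R\xi)}e=R^{2\sigma+1}\int b_R\,e .
\]
Exchanging $v$ and $w$ gives the corresponding bounds for $\Omega_2$. Inserting all four bounds in \eqref{e:agg} completes the proof. \qed

\section{Proof of Theorem~\ref{th:law}}\label{ap:law}

Let $h=q(w)-q(v)$, which lies in $L^2\cap L^\infty$. For $n\ge1$ and $0\le j\le n$, put
\[
v_j=q^{-1}\big(q(v)+jh/n\big)\in\Vc .
\]
Let $c_j$ be the accumulation of a best response to $v_j$, with $c_0=c_v$ and $c_n=c_w$. Put $a_j=c_j+b/\sigma$, so that $0\le a_j\le N+b/\sigma$.

The function $q^{-1}$ is smooth on the relevant compact range, and its derivative is $(q^{-1})^\sigma$. Let $g_j(t)$ be the average of this derivative between $q(v_j(t))$ and $q(v_{j+1}(t))$. Uniformly in $t$ and $j$,
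\begin{equation}\label{e:taylor}
v_{j+1}-v_j=\frac{hg_j}n,\qquad g_j=v_j^\sigma+O\Big(\frac{|h|}n\Big),\qquad g_j-g_{j-1}=\frac{\sigma v_j^{2\sigma-1}h}{n}+O\Big(\frac{h^2}{n^2}\Big).
\end{equation}
Consecutive profiles satisfy the hypotheses of Proposition~\ref{p:local} with $R=R_n=1+K/n$, for a constant $K>0$. The functions $b_{R_n}$ are bounded by the mass of $D$. Since $W_\theta(x)=\bigcap_{y>x}W_\theta(y)$, they decrease pointwise to $b_1\le b$. By dominated convergence, $\int(b_{R_n}-b)_+h^2\to0$.

Apply Proposition~\ref{p:local} to $(v_j,v_{j+1})$ and multiply by $n$. By \eqref{e:taylor},
\[
\int(a_{j+1}-a_j)g_jh\ \ge\ -\frac\sigma n\int\Big[a_{j+1}v_{j+1}^{2\sigma-1}h_+^2+a_jv_j^{2\sigma-1}h_-^2\Big]-\frac{\varepsilon_n}n,
\]
where $\varepsilon_n\to0$ does not depend on $j$. Sum over $0\le j<n$, and write
\[
S_n=\frac\sigma n\sum_{j=1}^{n-1}\int a_jv_j^{2\sigma-1}h^2 .
\]
The right-hand sides add up to $-S_n+o(1)$. By summation by parts and \eqref{e:taylor}, the left-hand sides add up to
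\[
\int(a_ng_{n-1}-a_0g_0)h-\sum_{j=1}^{n-1}\int a_j(g_j-g_{j-1})h=\int\big[\Lambda(c_w,w)-\Lambda(c_v,v)\big]h-S_n+O(1/n).
\]
The last integral is finite, because $c_v,c_w\in L^1$ and $w^\sigma-v^\sigma=O(|h|)$. The terms $S_n$ cancel, and letting $n\to\infty$ gives \eqref{e:law}. \qed

\section{Proof of Theorem~\ref{th:unique}}\label{ap:unique}

We may assume that $V$ is not constant. Fix a DTUE with accumulation $c^*$ and speed $v^*$. Let $E$ be any in-flow measure, with loading $v$ and accumulation $c$, and put $h=q(v^*)-q(v)$. Then $h$ has the sign of $c-c^*$ wherever $h\neq0$, and $|h|\le V_{\min}^{-\sigma}\Lip(V)|c-c^*|$. In particular $h\in L^2$. By \eqref{e:psi},
\begin{equation}\label{e:supply}
\int\big[\Lambda(c^*,v^*)-\Lambda(c,v)\big]h=-\int|\Psi(c)-\Psi(c^*)|\,|h|\le-C_0\|h\|_2^2,
\end{equation}
where $C_0=(1-\chi)V_{\min}^{2\sigma}/\Lip(V)>0$.

(i) If $(E,v)$ is a DTUE, the left-hand side of \eqref{e:supply} is nonnegative by Theorem~\ref{th:law}. Hence $h=0$.

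(ii) Let $\varepsilon$ be the integral in the statement, and let $\varepsilon'=V_{\max}\varepsilon/\alpha_0$. For $0<s\le\frac12$, put $w=q^{-1}(q(v)+sh)$, and let $c_w$ be the accumulation of a best response to $w$.

The function $u_w(\theta,\cdot)$ increases at a rate of at least $\alpha_0/V_{\max}$. Consider a traveler of $E$ whose trip $I$ costs $u_v(\theta,x)+r$. The argument that gave \eqref{e:rp} now gives $\int_Iw\le\phi(x)+V_{\max}r/\alpha_0$. So \eqref{e:agg} holds with $c$ in place of $c_v$, once $\varepsilon'$ is subtracted from its right-hand side. Step 3 of Appendix~\ref{ap:local}, applied to exact best responses with $R=\Gamma$, bounds the remaining term. Therefore
\[
\int(c_w-c)(w-v)\ge-\varepsilon'-C's^2\|h\|_2^2 .
\]
Here and below, $C'$ and $C''$ do not depend on $E$ or $s$. We have $w-v=shg$, where both $g$ and $w^\sigma$ equal $v^\sigma+O(s|h|)$. Dividing by $s$ gives
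\[
\int\big[\Lambda(c_w,w)-\Lambda(c,v)\big]h\ge-\varepsilon'/s-C''s\|h\|_2^2 .
\]
Since $q(v^*)-q(w)=(1-s)h$, Theorem~\ref{th:law} gives $\int[\Lambda(c^*,v^*)-\Lambda(c_w,w)]h\ge0$. Adding these two inequalities and using \eqref{e:supply}, we get $(C_0-C''s)\|h\|_2^2\le\varepsilon'/s$. Choose $s=\min\{1/2,\,C_0/(2C'')\}$ and use $|v-v^*|\le V_{\max}^\sigma|h|$. \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}

Consider a period of constant speed and constant accumulation $c$. We view its traffic as a mass $c$ of \emph{lanes}, each of which is a copy of the period. The length of a lane is the distance covered during it. Cutting all lanes into trips produces the accumulation $c$ exactly. The following lemma provides the cuts that we need.

\begin{lemma}\label{l:cut}
Let $g\ge0$ be nonincreasing and integrable on $(0,X]$. Consider a finite mass of lanes, each of length at least $2X$, whose total length is $\int_0^Xxg(x)\,dx$. The lanes can be cut, with randomization, so that the lengths of the pieces have density $g$.
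\end{lemma}

\begin{proof}
The function $g$ is a mixture of constant densities on intervals $(0,a)$ with $a\le X$. Assign each lane at random to a component of the mixture, in proportion to the total length of that component. It then suffices to cut a lane of length $L\ge2a$ so that the expected density of the pieces is $2L/a^2$ on $(0,a)$.

Put $a_0=a$. While $a_i>0$, let $n_i=\lfloor L/a_i\rfloor\ge2$ and $a_{i+1}=L/n_i-a_i\in[0,a_i/2)$. With probability $(a_i^2-a_{i+1}^2)/a^2$, draw $\xi$ uniformly from $(a_{i+1},a_i)$, and cut the lane into $n_i$ pieces of length $\xi$ and $n_i$ pieces of length $a_i+a_{i+1}-\xi$. These probabilities sum to one, and the pieces add up to $L$. Their expected density on $(a_{i+1},a_i)$ is $2n_i(a_i+a_{i+1})/a^2=2L/a^2$.
\end{proof}

\emph{Step 1: the base state.} Let $P(c)=cV(c)$. There is $c_0\in(0,\bar c)$ with
\[
(\sigma c_0+b)|V'(c_0)|>V(c_0)\qquad\text{and}\qquad P'(c_0)>0 .
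\]
This is clear if $P'>0$ on $[0,\bar c)$. Otherwise, the first zero of $P'$ satisfies $c|V'(c)|=V(c)$. It satisfies the first inequality because $\sigma\ge1$ and $b>0$, and we take $c_0$ slightly to its left.

Choose the unit of time so that $V(c_0)=1$. Near speed $1$, the production as a function of the speed is $\Pi(y)=yV^{-1}(y)$. We have $\Pi(1)=c_0$ and $\Pi'(1)=-p$, where
\[
0<p=\frac1{|V'(c_0)|}-c_0<(\sigma-1)c_0+b .
\]
Fix $b'\in(0,b)$ and $\ell_0\in(0,1)$ with $p<(\sigma-1)c_0+b'\ell_0$, and put $X=(1-\ell_0)/4$. For $0<\delta<X$, let
\[
g_\delta(x)=\min\{1,(\delta/x)^{2\sigma}\}\,\mathbf 1_{(0,X]}(x).
\]
A multiple of $g_\delta$ satisfies \eqref{e:disp} with a single atom at $X$. The mass of this atom per unit of total distance is
\[
\epsilon(\delta)=\frac{Xg_\delta(X)}{2\int xg_\delta}\le\frac{X^{1-2\sigma}}{2\int_\delta^Xx^{1-2\sigma}dx}.
\]
It tends to zero as $\delta\to0$, because $\sigma\ge1$. Fix $\delta<\min\{X,\ell_0\}$ with $c_0\epsilon(\delta)\le(b-b')/2$.

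\emph{Step 2: two speed profiles.} For a small $s>0$, put
\[
r=1+s,\qquad\rho=1-s^2,\qquad Z=c_0-\Pi(r),\qquad T=\frac{Z}{\Pi(\rho)-c_0}.
\]
As $s\to0$, we have $Z=ps+o(s)$ and $T\to\infty$. Let $\Td=[-T,1]$. Let $v=1$ on $\Td$. Let $w=\rho$ on $[-T,0)$ and $w=r$ on $[0,1]$. Outside $\Td$, both profiles equal $V(0)$. For small $s$, the corresponding accumulations $c_0$, $V^{-1}(\rho)$ and $V^{-1}(r)$ are below $\bar c$.

\emph{Step 3: the demand.} There are three groups of classes.
\begin{itemize}
\item One \emph{long class}, indexed by $\ell=\ell_0$, has the constant density $2b'/(r\ell_0)$ on $[\ell_0,r\ell_0]$. Its excess measure has mass $b'$. Its mass and its total distance $M_0$ are $O(s)$.
\item The \emph{short classes} are indexed by $\ell\in(0,\delta]$, with $\pi(d\ell)=d\ell$ and
\[
f_\ell(x)=2\sigma a\,\ell^{2\sigma-1}x^{-2\sigma}\mathbf 1_{[\ell,X]}(x).
\]
Their combined density is $ag_\delta$. We choose $a$ so that their total distance is $c_0-M_0$. Their excess measure sits at $x=X$ and has mass at most $c_0\epsilon(\delta)$.
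\item One \emph{background class} has a density proportional to $g_{\delta'}$ and total distance $Tc_0$. We choose $\delta'$ after $s$, so that $Tc_0\epsilon(\delta')\le(b-b')/2$.
\end{itemize}
The long class and the background class each have $\pi$-mass one. The total excess is at most $b$, so the demand is $(\sigma,b)$-dispersed with windows equal to $\R$.

\emph{Step 4: the costs.} We rationalize the two profiles in the manner of \citet{afriat}. Let $\phi_\ell$ be the continuous function that equals $x$ on $[0,\rho\ell]$, equals $rx$ on $[\ell,\infty)$, and is affine in between. It is strictly increasing, and $\phi_\ell(x)\le rx$. For a trip $I=[t,t')$, the cost of class $\ell$ and the cost of the background class are
\[
J_\ell(t,t')=\max\Big\{\phi_\ell\Big(\int_Iv\Big),\int_Iw\Big\},\qquad J_{\rm bg}(t,t')=\max\Big\{\rho\int_Iv,\int_Iw\Big\}.
\]
Here $v$ and $w$ are the fixed functions of Step 2, so these costs satisfy Assumption~\ref{a:cost}. Under the speed $v$, the first entry of each maximum is determined by the trip length. Under $w$, the second entry is. A trip is therefore optimal whenever the other entry is not larger. This gives three facts.
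\begin{enumerate}
\item[(a)] For the background class, every trip inside $[-T,0]$ is optimal under both profiles.
\item[(b)] For class $\ell$ under $v$, every trip of length $x\ge\ell$ inside $[0,1]$ is optimal.
\item[(c)] For class $\ell$ under $w$, consider a trip of length $x\ge\ell$ inside $[-T,1]$ that covers a distance $d$ before time $0$. It is optimal if
\[
0\le d\le\bar d(\ell,x):=\frac{(\rho\ell-x/r)_+}{1/\rho-1/r}.
\]
\end{enumerate}
To check (c), note that $\int_Iv=d/\rho+(x-d)/r\le\max\{\rho\ell,x/r\}\le\phi_\ell^{-1}(x)$. Note also that $\bar d\le x$.

\emph{Step 5: the equilibrium with speed $v$.} The period $[-T,0]$ has a mass $c_0$ of lanes of length $T$. By Lemma~\ref{l:cut}, the background class fills them exactly. On $[0,1]$, each traveler of the long class departs at $0$ in a separate lane. For small $s$ there are enough lanes, and every remainder has length at least $1-r\ell_0\ge2X$. The remainders and the unused lanes have total length $c_0-M_0$, so the short classes fill them by Lemma~\ref{l:cut}. The pieces of each length are shared among the short classes in proportion to their densities. The accumulation is $c_0$ on $\Td$ and zero elsewhere. By (a) and (b), this is a DTUE.

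\emph{Step 6: the equilibrium with speed $w$.} Call a traveler of a long or short class $\ell$ \emph{marginal} if $x\le r\ell$. The marginal travelers have mass $O(s)$ and include the whole long class. Let $S$ be their total distance, and let $\bar Z$ be the integral of $\bar d$ over them.

For $x=\ell(1+s\xi)$ with $\xi\in[0,1]$, we have $\bar d/\ell\to1-\xi$ uniformly as $s\to0$. Hence class $\ell$ contributes $(1+o(1))\,s\ell^2f_\ell(\ell)/2$ to $\bar Z$, uniformly in $\ell$. Since $a\to c_0/\int xg_\delta$,
\[
\lim_{s\to0}\frac{\bar Z}s=\frac{\sigma\delta^2c_0}{2\int xg_\delta}+b'\ell_0\ \ge\ (\sigma-1)c_0+b'\ell_0\ >\ p .
\]
The first inequality uses $(\sigma-1)\int xg_\delta\le(\sigma-1)\delta^2/2+\delta^2/2$. Thus $Z\le\bar Z$ for small $s$.

Let each marginal traveler cover the distance $d=(Z/\bar Z)\bar d$ just before time $0$, and the rest of the trip just after it. These trips are optimal by (c). Together they cover the distance $Z$ before time $0$ and $S-Z$ after it. Place each of them in a separate lane on each side of $0$. For small $s$ there are enough lanes, and all remainders have length at least $2X$.

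On $[-T,0]$ we use a mass $V^{-1}(\rho)$ of lanes. The length still to be filled is $T\Pi(\rho)-Z=Tc_0$, and the background class fills it by Lemma~\ref{l:cut}. On $[0,1]$ we use a mass $V^{-1}(r)$ of lanes. The length still to be filled is $\Pi(r)-(S-Z)=c_0-S$. This is the total distance of the short travelers who are not marginal. Their combined density on $(0,X]$ is
\[
\int_0^{\min\{\delta,x/r\}}2\sigma a\,\ell^{2\sigma-1}x^{-2\sigma}d\ell=a\min\{r^{-2\sigma},(\delta/x)^{2\sigma}\}.
\]
It is nonincreasing, so Lemma~\ref{l:cut} applies again. These trips are optimal by (c) with $d=0$. We have built a DTUE with speed $w\ne v$. A background traveler pays $\rho x$ in the first equilibrium and $x$ in the second. \qed

\section{Proof of Theorem~\ref{th:conv}}\label{ap:conv}

We may assume that $V$ is not constant. Fix a DTUE with accumulation $c^*$, and put $\mu=1-\chi$.

\emph{Step 1: a Lyapunov function.} At each time of day, and for $k\in[0,N]$, define
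\[
G(k)=V(k)^\sigma\big[q(v^*)-q(V(k))\big],\qquad H(k)=\int_{c^*}^kG(y)\,dy .
\]
Where it is not zero, $G(k)$ has the sign of $k-c^*$. Its absolute value lies between $\Gamma^{-\sigma}|V(k)-v^*|$ and $\Gamma^\sigma|V(k)-v^*|$. Its derivative is $(\sigma G/V-1)V'$, so $G$ is Lipschitz with constant $C_1=\Lip(V)(1+\sigma\Gamma^{\sigma+1})$. For $y$ between $c^*$ and $k$, we have $|V(y)-v^*|\ge|V(k)-v^*|-\Lip(V)|k-y|$. Integrating these bounds gives
\begin{equation}\label{e:H}
\frac{(V(k)-v^*)^2}{2\Gamma^\sigma\Lip(V)}\le H(k)\le\frac{C_1}2(k-c^*)^2 .
\end{equation}
The function $y\mapsto q(v^*)-q(V(y))$ is nondecreasing and vanishes at $c^*$. Together with \eqref{e:psi}, this gives
\begin{equation}\label{e:H2}
\mu H(k)\le\mu\big[q(v^*)-q(V(k))\big]\int_{c^*}^kV(y)^\sigma dy\le\big[q(v^*)-q(V(k))\big]\big[\Psi(k)-\Psi(c^*)\big].
\end{equation}
Put $L_j=\int H(k_j)\,dt$ and $c_j=c[B_j,v_j]$.

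\emph{Step 2: descent.} By Theorem~\ref{th:law} for the pair $(v_j,v^*)$, and then by \eqref{e:H2},
\begin{align*}
\int G(k_j)(c_j-k_j)&=\int\big[q(v^*)-q(v_j)\big]\big[\Lambda(c_j,v_j)-\Psi(k_j)\big]\\
&\le\int\big[q(v^*)-q(v_j)\big]\big[\Psi(c^*)-\Psi(k_j)\big]\le-\mu L_j .
\end{align*}
The functions $c_j$, $k_j$ and $c^*$ take values in $[0,N]$ and have integrals of at most $M/V_{\min}$. The squared $L^2$ distance between any two of them is thus at most $2NM/V_{\min}$. With $C_2=C_1NM/V_{\min}$, inequality \eqref{e:H} and Taylor's formula give
\begin{equation}\label{e:rec}
L_0\le C_2,\qquad L_{j+1}\le(1-\mu\lambda_j)L_j+C_2\lambda_j^2 .
\end{equation}

\emph{Step 3: parts (i) and (ii).} The recursion \eqref{e:rec} is standard in stochastic approximation \citep{nemirovski}. Given $\varepsilon>0$, we have $C_2\lambda_j\le\mu\varepsilon$ for all large $j$. Then $L_{j+1}-\varepsilon\le(1-\mu\lambda_j)(L_j-\varepsilon)$. Since $\sum\lambda_j=\infty$, it follows that $\limsup L_j\le\varepsilon$. With \eqref{e:H}, this proves (i).

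For the step sizes in (ii), $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j/(1+\mu\lambda_j/2)$. We claim that $L_j\le2C_2\lambda_j/\mu$. This holds for $j=0$, and \eqref{e:rec} gives inductively
\[
L_{j+1}\le\frac{2C_2}\mu\lambda_j\Big(1-\frac{\mu\lambda_j}2\Big)\le\frac{2C_2}\mu\lambda_{j+1}.
\]
Hence $L_j\le4C_2/(\mu^2j)$, and \eqref{e:H} gives the stated bound. In the sampled version, $N\mathbf 1_{I_j}$ takes values in $[0,N]$, and its conditional expectation is the accumulation of a best response to $v_j$. The expected integrals of $N\mathbf 1_{I_j}$ and $k_j$ are at most $M/V_{\min}$. So \eqref{e:rec} holds for the expectations of $L_j$, and the same induction applies.

\emph{Step 4: booked and realized traffic.} On day $j$, each traveler has a booked interval $I$ and a realized interval $\hat I$ with the same left end. The booked intervals add up to $k=k_j$, and the realized ones add up to $\hat c=c[E_j,\hat v_j]$. Write $v=V(k)$ and $\hat v=V(\hat c)$. Since $\int_{\hat I}\hat v=x$,
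\[
\int_{\hat I\setminus I}\hat v-\int_{I\setminus\hat I}v=\Big(x-\int_Iv\Big)+\int_{I\cap\hat I}(v-\hat v).
\]
The two intervals are nested, so one of the integrals on the left is zero. Therefore
\[
\int_{\hat I\setminus I}\hat v+\int_{I\setminus\hat I}v-\int_{I\cap\hat I}|v-\hat v|\le\Big|x-\int_Iv\Big| .
\]
Let $n(t)\le\min\{k(t),\hat c(t)\}$ be the mass of travelers with $t\in I\cap\hat I$. Let $e_j$ be the integral of $|x-\int_Iv|$ over all travelers. Integrating the last inequality over the travelers gives
\[
\int\big[(\hat c-n)\hat v+(k-n)v-n|v-\hat v|\big]\le e_j .
\]
The integrand decreases in $n$. At $n=\min\{k,\hat c\}$ it equals $P(\max\{k,\hat c\})-P(\min\{k,\hat c\})$, where $P(c)=cV(c)$. Let $\eta=\esssup c|V'|/V<1$. Then $P'\ge(1-\eta)V_{\min}$, so
\begin{equation}\label{e:load}
(1-\eta)V_{\min}\|\hat c-k\|_1\le e_j .
\end{equation}

\emph{Step 5: part (iii).} Put $B_{-1}=E_0$ and $\lambda_{-1}=1$. For $-1\le i<j$, the fraction of the bookings held on day $j$ that come from $B_i$, and were quoted under $v_i$, is
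\[
\omega_{ij}=\lambda_i\prod_{i<l<j}(1-\lambda_l).
\]
These weights sum to one, and $\omega_{ij}\to0$ as $j\to\infty$ for each fixed $i$. Such a booking satisfies $x=\int_Iv_i$, so
\[
e_j\le\sum_{i<j}\omega_{ij}\int c[B_i,v_i]\,|v_i-v_j| .
\]
Each integral is at most $\Gamma M$. For $i\ge0$, it is also at most $(NM/V_{\min})^{1/2}\|v_i-v_j\|_2$. By (i), $e_j\to0$. Then \eqref{e:load} gives $\|\hat v_j-v_j\|_2\to0$, and hence $\|\hat v_j-v^*\|_2\to0$.

Finally, for any $v\in\Vc$,
\[
|\tau_v(t,x)-\tau_{v^*}(t,x)|\le V_{\min}^{-1}(x/V_{\min})^{1/2}\|v-v^*\|_2 .
\]
On every compact set of types $(\theta,x)$, the costs of all departure times under $v_i$ and under $\hat v_j$ therefore converge uniformly to those under $v^*$. A traveler in such a set who booked optimally on a late day $i$ thus has, on every day $j>i$, a realized cost close to $u_{v^*}(\theta,x)$. The weight of the early bookings tends to zero, and the types outside a suitable compact set have arbitrarily small mass. This proves (iii). \qed

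\end{document}
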